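# How good can the best rows be? Sharp limits for the subsampled row-aware randomized SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsampled row-aware randomized SVD of Palitta and Portaro approximates $\mathrm{Range}(A)$ by $\mathrm{Range}(A\widetilde A^T\Omega)$, where $\widetilde A$ consists of $s$ rows of $A$ and $\Omega$ has $k+\ell\le s$ columns. We study this space when the rows and $\Omega$ are chosen optimally, with full knowledge of $A$. For $s=k$, the worst-case ratio of its squared Frobenius projection error to the best rank-$k$ squared error is exactly $(1+\sqrt{k+1})/2$. The corresponding ratio in classical row selection is $k+1$. For $s>2k$, the ratio lies between $1+C/s$ and $1+C/(s-2k)$, where $C=k^2/(8(k+2\ell))$. Both results extend, with explicit constants, to matrices with a prescribed singular value gap. In the spectral norm we express the worst-case ratio exactly through a classical submatrix constant. The lower bounds apply to every selection rule. The upper bounds use the SVD of $A$, so they are benchmarks and not fast algorithms.

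**Key words.** Randomized SVD, row subset selection, volume sampling, lower bounds.

**AMS subject classifications.** 65F55, 68W20.

## 1. Introduction

Randomized methods for low-rank approximation usually begin by building a small subspace close to the dominant column space of a matrix $A$ [11]. Palitta and Portaro [13] obtain this subspace by sketching the row space first and then multiplying by $A$. Their cheapest scheme, Rsub-RSVD, builds the sketch from only $s$ rows. They identify the choice of these rows as the main difficulty, and they draw the rows uniformly at random.

We ask how much any better choice could gain. We allow both the $s$ rows and the $s\times(k+\ell)$ sketching matrix to depend on $A$ in an arbitrary way. We then compare the squared error of projecting $A$ onto the computed range with the squared error of the rank-$k$ truncated SVD. With no assumption on the singular value gap, the worst-case ratio behaves as follows.

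- For $s=k$ and $\ell=0$, the Frobenius ratio is exactly $(1+\sqrt{k+1})/2$ (Theorem 3.4).
- For $s>2k$ and every $0\le\ell\le s-k$, the Frobenius ratio exceeds one by an amount between
$$\frac{k^2}{8s(k+2\ell)}\qquad\text{and}\qquad\frac{k^2}{8(s-2k)(k+2\ell)}$$
(Theorem 4.1). The two bounds agree asymptotically as $s/k\to\infty$, uniformly in $\ell$.
- For matrices with $m>s$ rows, the spectral ratio is exactly $(1+t)/2$. Here $t$ is the submatrix constant of Goreinov, Tyrtyshnikov and Zamarashkin [9], extended to $s$ rows (Theorem 3.5).

Each theorem is proved more generally for matrices with $\sigma_{k+1}\le\gamma\sigma_k$. This shows how far the gap factor in the bounds of [13] can be improved by selecting rows.

Section 2 states the problem and reviews earlier work. Section 3 proves a deterministic error bound and derives the two exact results. Section 4 treats $s>2k$, and section 5 concludes. Scalar computations are collected in Appendix A, and two auxiliary matrix results in Appendix B.

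All matrices are real. We write $P_Y$ for the orthogonal projector onto $\mathrm{Range}(Y)$, and $e_p(w)$ for the elementary symmetric polynomial of degree $p$ in the entries of $w$.

## 2. Background material and related works

Fix integers $k\ge1$, $\ell\ge0$, $s\ge k+\ell$, and a number $0<\gamma\le1$. We call $A\in\mathbb R^{m\times n}$ *admissible* if $m\ge s$ and $0<\sigma_{k+1}\le\gamma\sigma_k$. Thus $\gamma=1$ imposes no gap. Write
$$K=AA^T=U_1\Lambda_1U_1^T+U_2\Lambda_2U_2^T,\qquad \Sigma_2=\Lambda_2^{1/2},\qquad \tau=\|\Sigma_2\|_F^2 .$$
Here $U=[U_1,U_2]$ is orthogonal of order $m$, and $\Lambda_1$ contains the $k$ largest eigenvalues $\lambda_i=\sigma_i^2$.

For a set $S$ of $s$ row indices, let $E\in\mathbb R^{m\times s}$ contain the corresponding columns of the identity, so that $\widetilde A=E^TA$. Given $\Omega\in\mathbb R^{s\times(k+\ell)}$, Rsub-RSVD [13, Algorithm 4.1] computes an orthonormal basis $P$ of $\mathrm{Range}(\widetilde A^T\Omega)$ and then an orthonormal basis $Q$ of $\mathrm{Range}(AP)$. Hence
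$$\mathrm{Range}(Q)=\mathrm{Range}(KE\Omega).$$
In rank-deficient cases we let these bases have fewer columns. As $\Omega$ varies, $\mathrm{Range}(Q)$ runs through all subspaces of $\mathrm{Range}(KE)$ of dimension at most $k+\ell$.

The theorems in [13] concern the *range error* $\|A-QQ^TA\|$, and so do ours. It is never larger than the *SVD error* $\|A-APP^T\|$. Without subsampling, the following bound is known.

**Theorem 2.1** ([13, Theorem 3.1]). *Let $A$ be admissible, $k,\ell\ge2$, and $k+\ell\le n\le m$. If $E=I$ and $\Omega$ is standard Gaussian, then*
$$\mathbb E\|A-QQ^TA\|_F\le\Big(1+\gamma^2\frac{k}{\ell-1}\Big)^{1/2}\|\Sigma_2\|_F .$$

For uniformly sampled rows, [13, Theorem 4.2] gives a deviation bound under coherence assumptions. Its sample size grows at least like $(n-k)\log(n-k)$, whereas the experiments in [13] use small multiples of $k+\ell$.

Optimal row selection is classical for the SVD error.

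**Theorem 2.2** ([7, 10]). *Every admissible $A$ has $s$ rows such that*
$$\|A-A\widetilde A^\dagger\widetilde A\|_F^2\le\Big(1+\frac{k}{s-k+1}\Big)\tau .$$
*For $s=k$, the factor $k+1$ is best possible.*

For general $s$, no factor below $1+k/s$ is possible in Theorem 2.2 [5, 10]. We study the analogous quantities for the range error:
$$\mathcal E_F=\sup_A\inf_{S,\Omega}\frac{\|A-QQ^TA\|_F^2}{\tau}-1,\qquad 
\mathcal E_2(m)=\sup_A\inf_{S,\Omega}\frac{\|A-QQ^TA\|_2^2}{\sigma_{k+1}^2}-1 .$$
The first supremum is over admissible matrices of all sizes, and the second is over those with $m$ rows. Both quantities depend on $k,\ell,s,\gamma$.

Sharp worst-case results for the ordinary randomized SVD, with a sketch independent of $A$, are due to Witten and Candès [16] and Epperly and Webber [8]. Asymptotically exact errors for Gaussian sketches with polynomial filters appear in [1]. Upper bounds for coordinate sampling followed by power iterations appear in [14]. These works do not optimize over row subsets, and to our knowledge $\mathcal E_F$ and $\mathcal E_2(m)$ have not been determined before.

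Several of our tools come from earlier work. We represent the computed range as a graph, as in [11, Theorem 9.1]. Hard matrices with two distinct singular values are used in [5, 7, 8, 10, 16]. Our sampling distribution is a limit of volume sampling, of the kind studied in [15]. For $s=k$ it is the distribution used in [4, 6], and Osinsky [12] gives a deterministic counterpart. The new ingredients are the weighted inequality in Lemma 3.1 and the sampling weights constructed in section 4.

## 3. A square-root law for the row-aware step

For $z\ge0$, define
$$\varphi_\gamma(z)=\max_{y\ge\gamma^{-2}}\frac{(y-1)z}{z+y^2}=
\begin{cases}\dfrac{\sqrt{1+z}-1}{2},&\gamma^{-2}\le1+\sqrt{1+z},\\[2mm]
\dfrac{\gamma^2(1-\gamma^2)z}{1+\gamma^4z},&\text{otherwise.}\end{cases}\tag{3.1}$$
By Proposition A.1, this function is increasing and concave, and it vanishes at zero.

For an orthogonal projector $\Pi$, we separate the energy lost in the dominant space from the energy gained in the tail:
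$$L(\Pi)=\mathrm{tr}\big(\Lambda_1U_1^T(I-\Pi)U_1\big),\qquad G(\Pi)=\mathrm{tr}\big(\Lambda_2U_2^T\Pi U_2\big).$$
Then
$$\|A-\Pi A\|_F^2=\tau+L(\Pi)-G(\Pi).\tag{3.2}$$
Enlarging the range of $\Pi$ cannot increase $L$ or decrease $G$.

**Lemma 3.1.** *Let $A$ be admissible, and let $\Psi\in\mathbb R^{m\times k}$ satisfy $U_1^T\Psi=I$. Put $\Pi=P_{K\Psi}$ and $X=U_2^T\Psi$, and denote the rows of $X$ by $x_j$, $j>k$. There are at most $k$ triples of positive numbers $(b_i,y_i,z_i)$, with $y_i\ge\gamma^{-2}$ and $\sum_ib_i\le\tau$, such that*
$$L(\Pi)=\sum_i\frac{b_iy_iz_i}{z_i+y_i^2},\qquad G(\Pi)=\sum_i\frac{b_iz_i}{z_i+y_i^2}.\tag{3.3}$$
*Moreover, every concave function $g:(0,\infty)\to(0,\infty)$ satisfies*
$$\sum_i\frac{b_i^2}{g(b_i)}\,z_i\le\sum_{j>k,\ \lambda_j>0}\frac{\lambda_j^2}{g(\lambda_j)}\|x_j\|_2^2 .\tag{3.4}$$

*Proof.* In the basis $U$, the range of $\Pi$ is the range of $\begin{bmatrix}I\\F\end{bmatrix}$, where $F=\Lambda_2X\Lambda_1^{-1}$. Take a compact SVD $F=\sum_it_iu_iv_i^T$, with $t_i>0$, and set
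$$a_i=v_i^T\Lambda_1v_i,\qquad b_i=u_i^T\Lambda_2u_i,\qquad y_i=a_i/b_i,\qquad z_i=t_i^2y_i^2 .$$
The $u_i$ are orthonormal and lie in $\mathrm{Range}(\Lambda_2)$. Therefore $0<b_i\le\lambda_{k+1}$ and $\sum_ib_i\le\tau$. Since $a_i\ge\lambda_k$, we also have $y_i\ge\gamma^{-2}$. The identities
$$U_1^T(I-\Pi)U_1=\sum_i\frac{t_i^2}{1+t_i^2}v_iv_i^T,\qquad U_2^T\Pi U_2=\sum_i\frac{t_i^2}{1+t_i^2}u_iu_i^T$$
give (3.3).

To prove (3.4), delete the coordinates with $\lambda_j=0$, on which $F$ vanishes. Let $Z=\sum_i\zeta_iu_iv_i^T$ for real numbers $\zeta_i$. Expanding $\|g(\Lambda_2)^{-1/2}F\Lambda_1-g(\Lambda_2)^{1/2}Z\|_F^2\ge0$ gives
$$\|g(\Lambda_2)^{-1/2}F\Lambda_1\|_F^2\ge\sum_i\big(2\zeta_it_ia_i-\zeta_i^2\,u_i^Tg(\Lambda_2)u_i\big)\ge\sum_i\big(2\zeta_it_ia_i-\zeta_i^2g(b_i)\big),$$
where the last step is Jensen's inequality. Choose $\zeta_i=t_ia_i/g(b_i)$. Since $F\Lambda_1=\Lambda_2X$ and $t_i^2a_i^2=b_i^2z_i$, this is (3.4). ∎

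The last argument is an elementary relative of Ando's trace convexity theorem [2]. Its simplest case, $g(b)=b$, gives the first of the following bounds.

**Theorem 3.2** (Deterministic error bounds). *In the setting of Lemma 3.1,*
$$\frac{\|A-\Pi A\|_F^2}{\tau}\le1+\varphi_\gamma\Big(\frac{\|\Sigma_2X\|_F^2}{\tau}\Big),\qquad
\frac{\|A-\Pi A\|_2^2}{\sigma_{k+1}^2}\le1+\varphi_\gamma\big(\|X\|_2^2\big).$$

*Proof.* By (3.2) and (3.3),
$$\|A-\Pi A\|_F^2-\tau\le\sum_ib_i\varphi_\gamma(z_i)\le\tau\,\varphi_\gamma\Big(\frac1\tau\sum_ib_iz_i\Big).$$
The second step is Jensen's inequality, with the remaining weight $\tau-\sum_ib_i$ placed at zero. Inequality (3.4) with $g(b)=b$ gives $\sum_ib_iz_i\le\|\Sigma_2X\|_F^2$, which proves the first bound.

For the second bound, scale $A$ so that $\lambda_{k+1}=1$. Put $z=\|X\|_2^2$ and $\varepsilon=\varphi_\gamma(z)$. The case $z=0$ is immediate, so assume $z>0$. Rearranging (3.1) gives $(y-1-\varepsilon)/y^2\le\varepsilon/z$ for all $y\ge\gamma^{-2}$. Hence
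$$F\big(\Lambda_1-(1+\varepsilon)I\big)F^T\preceq\frac{\varepsilon}{z}\Lambda_2XX^T\Lambda_2\preceq\varepsilon I\preceq(1+\varepsilon)I-\Lambda_2 .$$
Equivalently, $F\Lambda_1F^T+\Lambda_2\preceq(1+\varepsilon)(FF^T+I)$. In the basis $U$, the vectors in $\ker\Pi$ have the form $(-F^Tv,v)$. Thus the Rayleigh quotient of $K$ on $\ker\Pi$ is at most $1+\varepsilon$. ∎

For the sketch $A^T\Psi$, the bound of [11, Theorem 9.1] on the squared Frobenius SVD error is $R\tau$, where $R=1+\|\Sigma_2X\|_F^2/\tau$. Theorem 3.2 says that multiplication by $A$ reduces this factor to $(1+\sqrt R)/2$, even without a gap.

We next construct matrices on which every choice of rows is poor.

**Lemma 3.3.** *Let $m>s$ and $y\ge\gamma^{-2}$, and let $V\in\mathbb R^{m\times k}$ have orthonormal columns. The matrix*
$$A_{V,y}=I+(\sqrt y-1)VV^T$$
*is admissible, with $\sigma_{k+1}=1$ and $\tau=m-k$. For $A=A_{V,y}$ and every $S$ and $\Omega$, the following hold.*

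*(a) If $z\ge0$ and $\sigma_k(E^TV)^2\le1/(1+z)$, then*
$$\|A-QQ^TA\|_2^2\ge1+\frac{(y-1)z}{z+y^2}.$$

*(b) If the rows of $V$ have equal norms, then*
$$\|A-QQ^TA\|_F^2-\tau\ge d\,\frac{(y-1)z}{z+y^2}-\ell$$
*for $(d,z)=(k,\,m/s-1)$. If in addition $m-s\le k$, the same holds for $(d,z)=(m-s,\,k/(m-k))$.*

*Proof.* We have $K=I+(y-1)VV^T$, which gives the singular values. Put $V_S=E^TV$, and let $c_1,\dots,c_k\in[0,1]$ be the eigenvalues of $V_S^TV_S$. Then
$$V^TP_{KE}V=y^2V_S^T\big(I+(y^2-1)V_SV_S^T\big)^{-1}V_S .$$
Consequently the eigenvalues of $V^T(I-P_{KE})V$ are $\psi(c_i)$, where
$$\psi(c)=\frac{1-c}{1+(y^2-1)c},\qquad\psi\Big(\frac1{1+z}\Big)=\frac{z}{z+y^2}.$$
The function $\psi$ is decreasing and convex on $[0,1]$.

Since $m>s$, the largest eigenvalue of $(I-P_{KE})K(I-P_{KE})$ is $1+(y-1)\max_i\psi(c_i)$. Together with $QQ^T\preceq P_{KE}$, this proves (a).

Since $Q$ has at most $k+\ell$ columns,
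$$\|A-QQ^TA\|_F^2\ge m-k-\ell+(y-1)\sum_i\psi(c_i).$$
Equal row norms give $\sum_ic_i=sk/m$, so Jensen's inequality yields $\sum_i\psi(c_i)\ge k\psi(s/m)$. This is the first case of (b).

Finally, $I-V_S^TV_S$ has rank at most $m-s$ and trace $(m-s)k/m$. If $m-s\le k$, apply Jensen's inequality to the $m-s$ smallest $c_i$, whose mean is $1-k/m$. This gives the second case. ∎

A matrix $V$ with equal row norms exists for all $m\ge k$, because the Schur–Horn theorem provides a rank-$k$ orthogonal projector with constant diagonal. For such $V$, both $U_1$ and $U_2$ have the smallest possible coherence. Our Frobenius lower bounds therefore cannot be avoided by a coherence assumption.

**Theorem 3.4** (Exact Frobenius factor for $k$ rows). *For all $k,\ell,s,\gamma$ as in section 2,*
$$\mathcal E_F\le\varphi_\gamma\Big(\frac{k}{s-k+1}\Big).$$
*Equality holds for $s=k$ and $\ell=0$. In that case*
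$$1+\mathcal E_F=\begin{cases}\dfrac{1+\sqrt{k+1}}2,&\gamma^{-2}\le1+\sqrt{k+1},\\[2mm]\dfrac{1+k\gamma^2}{1+k\gamma^4},&\text{otherwise,}\end{cases}$$
*and the supremum is attained by a matrix of order $k+1$.*

*Proof.* If $\mathrm{rank}(A)\le s$, choose rows spanning the row space. Then $\mathrm{Range}(KE)$ contains $\mathrm{Range}(U_1)$, and a squared error of $\tau$ is attainable.

Otherwise, apply Proposition B.1(a) with weights $w_j=\lambda_j$. It provides $S$ and $\Psi=EB$ with $U_1^T\Psi=I$ and $\|\Sigma_2X\|_F^2\le k\tau/(s-k+1)$. Theorem 3.2 gives the upper bound.

For $s=k$, use the second case of Lemma 3.3(b) with $m=k+1$. Here $\tau=d=1$ and $z=k$. Choosing $y$ to attain the maximum in (3.1) gives the matching lower bound. ∎

For $s=k$, the rows in this proof also have squared SVD error at most $\tau+\|\Sigma_2X\|_F^2\le(k+1)\tau$. A single subset therefore meets both optimal worst-case guarantees.

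For the spectral norm, define
$$t=t(m,k,s)=\Big(\min_{V^TV=I_k}\ \max_{|S|=s}\sigma_k(E^TV)\Big)^{-1},$$
where $V\in\mathbb R^{m\times k}$. By compactness, the minimum is attained and positive.

**Theorem 3.5** (Exact spectral factor). *If $m>s$, then $\mathcal E_2(m)=\varphi_\gamma(t^2-1)$ for every $0\le\ell\le s-k$. In particular, $1+\mathcal E_2(m)=(1+t)/2$ when $\gamma=1$.*

*Proof.* Given $A$, choose $S$ with $\sigma_k(E^TU_1)\ge1/t$, and set $\Psi=E(U_1^TE)^\dagger$. Then $U_1^T\Psi=I$ and $I+X^TX=\Psi^T\Psi\preceq t^2I$. Theorem 3.2 gives the upper bound.

For the lower bound, take $V$ attaining the minimum in the definition of $t$. Lemma 3.3(a) applies to every $S$ with $z=t^2-1$. Now maximize over $y$. ∎

Matrices with equal row norms show that $t\ge\sqrt{m/s}$. For $s>k$, dual-set sparsification gives $t\le(1+\sqrt{m/s})/(1-\sqrt{k/s})$ [3, 5]. Hence, for $\gamma=1$, the squared spectral factor is asymptotic to $\frac12\sqrt{m/s}$ when both $s/k$ and $m/s$ tend to infinity. For $s=k$ and $\gamma=1$, the inequality $t\le\sqrt m$ conjectured in [9] is equivalent to $1+\mathcal E_2(m)\le(1+\sqrt m)/2$.

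**Example 3.6.** Theorem 3.4 cannot be obtained by taking the rows that minimize the SVD error. Let $s=k\ge2$ and $1<a<k$. Let $V\in\mathbb R^{k\times(k-1)}$ be an orthonormal basis of the complement of the all-ones vector. For $y>a$, consider $A=\mathrm{diag}(A_{V,y},\sqrt a)$, which has $\tau=1$.

Omitting the last row makes both squared Frobenius errors equal to $a$. Omitting any other row $i$ gives, as $y\to\infty$,
$$\|A-APP^T\|_F^2=\frac1{(K^{-1})_{ii}}=\frac{ky}{y+k-1}\to k,\qquad
\|A-QQ^TA\|_F^2=1+\frac{(y-1)(k-1)}{k-1+y^2}\to1 .$$
For large $y$, the unique best subset for the SVD error therefore has squared range error $a$, which may be arbitrarily close to $k$. Every other subset gives a nearly optimal range.

## 4. Selecting more than $2k$ rows

When $\ell>0$, the additional columns of $Q$ recover part of the tail. A sharp bound must balance this gain against the loss in the dominant space. The balance is described by the constant
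$$C=\max_{z\ge0}\frac{k\varphi_\gamma(z)-\ell}{1+z}=
\begin{cases}\dfrac{k^2}{8(k+2\ell)},&\gamma^2\ge\dfrac{k}{3k+4\ell},\\[3mm]
\dfrac{\gamma^2\big(\sqrt k-\gamma\sqrt{\ell+(k+\ell)\gamma^2}\big)^2}{(1-\gamma^2)(1+\gamma^2)^2},&\text{otherwise.}\end{cases}\tag{4.1}$$
The closed form is verified in Proposition A.2.

**Theorem 4.1** (Two-sided Frobenius bound). *For all $k,\ell,s,\gamma$ as in section 2, we have $\mathcal E_F\ge C/s$. If $s>2k$, then*
$$\frac Cs\le\mathcal E_F\le\frac{C}{s-2k}.$$

*Proof.* Let $z_*>0$ attain the maximum in (4.1), and put $m=\lceil s(1+z_*)\rceil$. Apply the first case of Lemma 3.3(b), with $y$ optimal for $z=m/s-1\ge z_*$. For every $S$ and $\Omega$,
$$\|A-QQ^TA\|_F^2-\tau\ge k\varphi_\gamma(z_*)-\ell=C(1+z_*).$$
Since $\tau=m-k\le s(1+z_*)$, the lower bound follows.

For the upper bound we may assume $\mathrm{rank}(A)>s$, as in Theorem 3.4. Set
$$p=s-k,\qquad\theta=\frac\ell p,\qquad\omega=1-\theta,\qquad\rho=1-\frac kp,\qquad C'=\frac C\rho .$$
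Then $\omega\in[0,1]$ and $\rho\in(0,1)$. We will construct weights for Proposition B.1 under which the expected squared error exceeds $\tau$ by at most $C'\tau/p=C\tau/(s-2k)$.

*Step 1: a separating line.* Let $y\ge\gamma^{-2}$ and $z\ge0$. Applying (3.1) and (4.1) at the point $(y/\rho,z/\rho^2)$ gives
$$k\frac{(y-1)z}{z+y^2}\le k\frac{(y-\rho)z}{z+y^2}\le\rho\Big(\ell+C+\frac{Cz}{\rho^2}\Big)\le\rho\ell+C'(1+z).$$
Because $k\theta=(1-\rho)\ell$, it follows that
$$k\frac{(y-\omega)z}{z+y^2}\le\ell+C'(1+z).$$
In the notation of Proposition A.1, the concave function $f(x)=\sqrt{k\varphi_{\gamma,\omega}(x^2)}$ therefore lies below $H(x)=\sqrt{\ell+C'+C'x^2}$ on $[0,\infty)$.

Since $f(x)\le\sqrt{kx/2}$, the difference $H-f$ tends to infinity and has a minimizer $x_0$. We have $x_0>0$, because $H'(0)=0<f'(0+)$. Thus $f'(x_0)=H'(x_0)$, and by concavity $f$ lies below the tangent to $H$ at $x_0$.

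This tangent is $\alpha+\beta x$, with $\alpha=(\ell+C')/H(x_0)>0$ and $\beta=C'x_0/H(x_0)>0$. For all $y\ge\gamma^{-2}$ and $z\ge0$, we conclude that
$$k\frac{(y-\omega)z}{z+y^2}\le(\alpha+\beta\sqrt z)^2,\qquad\frac{\alpha^2}{\ell+C'}+\frac{\beta^2}{C'}=1 .\tag{4.2}$$

*Step 2: a concave weight function.* For a parameter $c>0$, put $b_*=kc/(2\alpha^2)$ and
$$g(b)=\begin{cases}\dfrac{b(kc-\alpha^2b)}{\beta^2c},&0<b\le b_*,\\[2mm] g(b_*),&b>b_*.\end{cases}$$
This is a parabola continued by a constant from its vertex. It is positive, nondecreasing and concave, and it is nowhere below the full parabola. We claim that
$$b\,\frac{(y-\omega)z}{z+y^2}\le c+\frac{b^2}{g(b)}\,z\qquad(b>0,\ y\ge\gamma^{-2},\ z\ge0).\tag{4.3}$$

For $b\le b_*$, combine (4.2) with the Cauchy–Schwarz inequality
$$(\alpha+\beta\sqrt z)^2\le\frac{\alpha^2}\eta+\frac{\beta^2z}{1-\eta},\qquad\eta=\frac{\alpha^2b}{kc}\in(0,1/2].$$
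For $b>b_*$, replace $(b,y,z)$ by $(b_*,\,yb/b_*,\,zb^2/b_*^2)$. This leaves the right side of (4.3) unchanged and does not decrease the left side, so the first case applies.

*Step 3: the choice of $c$.* For $j>k$, define $w_j=\lambda_j^2/g(\lambda_j)$ if $\lambda_j>0$, and $w_j=0$ otherwise. At least $p+1$ weights are positive. Let $h=e_{p+1}(w)/e_p(w)$, which depends continuously on $c$.

For small $c$ we have $w_j=4\alpha^2\beta^2\lambda_j^2/(k^2c)$ for all $j>k$, so $h/c\to\infty$ as $c\to0$. As $c\to\infty$ the weights stay bounded, and $h\le\sum_jw_j$ gives $h/c\to0$. We can therefore fix $c$ so that
$$\frac hc=\frac{\beta^2(\ell+C')}{\alpha^2C'} .$$
By (4.2), this choice gives $c+h=c(\ell+C')/\alpha^2$. Since $g$ is nowhere below the full parabola, every $\lambda>0$ satisfies
$$C'h\,\frac{g(\lambda)}\lambda\ge\frac{\ell+C'}{\alpha^2}(kc-\alpha^2\lambda)=k(c+h)-(\ell+C')\lambda .$$
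Rearranging at $\lambda=\lambda_j$ yields
$$\frac{w_j}{w_j+h}\big(k(c+h)-\ell\lambda_j\big)\le C'\lambda_j\qquad(j>k).\tag{4.4}$$
This also holds when $\lambda_j=0$, since both sides then vanish.

*Step 4: the rows and the sketch.* Draw $S,B,N$ from Proposition B.1 with these weights. Put
$$\Psi=EB,\qquad\Pi=P_{K\Psi},\qquad\Pi_S=P_{KE}.$$
The projector $\Pi_S-\Pi$ has rank at most $p$. Add to $\mathrm{Range}(\Pi)$ the leading $\ell$ eigenvectors of the compression of $K$ to $\mathrm{Range}(\Pi_S-\Pi)$, or all of them if there are fewer. They capture at least a fraction $\theta$ of the trace of that compression. The resulting space equals $\mathrm{Range}(Q)$ for some $\Omega$. By (3.2),
$$\begin{aligned}\|A-QQ^TA\|_F^2-\tau&\le\omega\big(L(\Pi)-G(\Pi)\big)+\theta\big(L(\Pi_S)-G(\Pi_S)\big)\\&\le L(\Pi)-\omega G(\Pi)-\theta G(\Pi_S).\end{aligned}\tag{4.5}$$

Equations (3.3), (4.3) and (3.4) give
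$$L(\Pi)-\omega G(\Pi)\le kc+\sum_{j>k}w_j\|x_j\|_2^2 .$$
By Proposition B.1(a), the expectation of the right side is at most $k(c+h)$.

Next, let $Y=U_2^TEN$ and $W=\mathrm{diag}(w)$. The range of $\Pi_S$ contains the range of $KEN=U_2\Lambda_2Y$. Hence
$$G(\Pi_S)\ge\mathrm{tr}(\Lambda_2P_{\Lambda_2Y})\ge\mathrm{tr}(\Lambda_2P_{W^{1/2}Y}).$$
The second inequality is Proposition B.2, applied on the coordinates with $\lambda_j>0$. There $\Lambda_2=g(\Lambda_2)^{1/2}W^{1/2}$, and $g$ is nondecreasing. With $\pi_j$ as in Proposition B.1(b), we obtain $\mathbb E\,G(\Pi_S)\ge\sum_{j>k}\lambda_j\pi_j$.

Take expectations in (4.5) and use $\sum_j\pi_j=p$:
$$\mathbb E\|A-QQ^TA\|_F^2-\tau\le\frac1p\sum_{j>k}\pi_j\big(k(c+h)-\ell\lambda_j\big).$$
Each summand is at most $C'\lambda_j$. This is clear when the bracket is negative, and otherwise it follows from $\pi_j\le w_j/(w_j+h)$ and (4.4). The right side is thus at most $C'\tau/p$, and some realization of $S$ and $\Omega$ meets this bound. ∎

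Theorem 4.1 determines the number of rows needed for $\mathcal E_F\le\varepsilon$ up to an additive $2k$. Among the values $s\ge k+\ell$, the condition $s\ge C/\varepsilon$ is necessary and $s\ge C/\varepsilon+2k$ is sufficient. For $\gamma=1$, the two extreme choices of $\ell$ give the following.

| Columns of $\Omega$ | Necessary | Sufficient |
|---|---|---|
| $k$ | $s\ge k/(8\varepsilon)$ | $s\ge k/(8\varepsilon)+2k$ |
| $s$ | $s\ge k/(4\sqrt\varepsilon)$ | $s\ge k/(4\sqrt\varepsilon)+2k$ |

By comparison, the SVD error requires at least $k/\varepsilon$ rows.

The theorem also describes the role of the gap. The constant $C$ does not improve until $\gamma^2$ falls below $k/(3k+4\ell)$. For fixed $k$ and $\ell$, we have $C\sim k\gamma^2$ as $\gamma\to0$. Thus, with a fixed number of rows, no selection rule can replace the factor $\gamma^2$ of Theorem 2.1 by a higher power of $\gamma$.

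Without a gap, our bounds give the correct order for all parameters.

**Corollary 4.2.** *Let $\gamma=1$. For all $k\ge1$, $\ell\ge0$ and $s\ge k+\ell$, the quantity $\mathcal E_F$ is bounded above and below by positive absolute constants times*
$$\frac{k^2}{(k+\ell)\sqrt{s(s-k+1)}} .$$

*Proof.* For $s\ge3k$, this follows from Theorem 4.1. Suppose $s<3k$, and put $p=s-k$ and $q=k/(p+1)$. The displayed expression is comparable to $\sqrt q$, and Theorem 3.4 gives $\mathcal E_F\le\sqrt q/2$.

If $q\le48$, the bound $\mathcal E_F\ge C/s\ge1/120$ suffices. If $q>48$, use the second case of Lemma 3.3(b) with $m=s+2(p+1)$ and the optimal $y$. Then $\tau=3p+2$ and $z\ge q/3$, so
$$\mathcal E_F\ge\frac{(p+1)(\sqrt{q/3}-1)-p}{3p+2}\ge\frac{\sqrt{q/3}-2}{3}\ge\frac{\sqrt{q/3}}6 .\qquad∎$$

## 5. Conclusions

Optimal rows give Rsub-RSVD a much better worst-case range error than classical subset selection suggests. With $k$ rows, the squared Frobenius factor $k+1$ becomes exactly $(1+\sqrt{k+1})/2$. As $s/k\to\infty$, the optimal relative excess is asymptotic to $C/s$, uniformly in the oversampling and the gap. The Frobenius lower bounds hold on matrices of minimal coherence, however the rows and the sketch are chosen.

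We have not determined the exact Frobenius constant when $s>k$ and $s/k$ stays bounded. For $k<s\le2k$ with a strong gap, our bounds need not match in order either. It also remains open how closely the upper bounds can be approached without computing the SVD of $A$.

## Appendix A

**Proposition A.1.** *Let $\omega\in[0,1]$, $y_0=\gamma^{-2}$ and $z_0=y_0^2-2\omega y_0$. For $z\ge0$,*
$$\varphi_{\gamma,\omega}(z):=\max_{y\ge y_0}\frac{(y-\omega)z}{z+y^2}=\begin{cases}\dfrac{\sqrt{\omega^2+z}-\omega}2,&z\ge z_0,\\[2mm]\dfrac{(y_0-\omega)z}{z+y_0^2},&z<z_0.\end{cases}$$
*Both $\varphi_{\gamma,\omega}$ and $x\mapsto\sqrt{\varphi_{\gamma,\omega}(x^2)}$ vanish at zero, are continuous, strictly increasing and concave on $[0,\infty)$, and are differentiable on $(0,\infty)$. Moreover, $\varphi_{\gamma,\omega}(z)\le\sqrt z/2$ and $\varphi_{\gamma,1}=\varphi_\gamma$.*

*Proof.* For $z>0$, the derivative in $y$ has the sign of $z+2\omega y-y^2$. The unconstrained maximizer is therefore $y=\omega+\sqrt{\omega^2+z}$, which gives the formula and the upper bound.

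If $z_0>0$, the rational expression is at most the square-root expression for all $z>0$, with equality at $z_0$. Their derivatives thus agree at $z_0$, and it suffices to check each piece separately. Both are increasing and concave in $z$.

After substituting $z=x^2$ and taking square roots, the rational piece is a positive multiple of $x/\sqrt{x^2+y_0^2}$. The other piece is the inverse of the increasing convex function $u\mapsto2u\sqrt{u^2+\omega}$. Both are again increasing and concave. ∎

**Proposition A.2.** *The maximum in (4.1) is positive, is attained at some $z>0$, and has the stated value.*

*Proof.* The objective is nonpositive at zero. Since $\varphi_\gamma(z)\sim\sqrt z/2$, it is positive for large $z$ and tends to zero. This proves the first two claims.

For $\gamma=1$, put $u=\sqrt{1+z}$. The objective becomes $(ku-k-2\ell)/(2u^2)$. It increases up to $u_*=2+4\ell/k$, where it equals $k^2/(8(k+2\ell))$, and then decreases. Since $\varphi_\gamma\le\varphi_1$, the maximum is the same whenever $\gamma^{-2}\le1+u_*$.

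Now let $y=\gamma^{-2}>1+u_*$. The objective decreases on the square-root piece, so
$$C=\max_{z>0}\frac{k(y-1)z/(z+y^2)-\ell}{1+z}.$$
Equivalently,
$$k(y-1)=\min_{z>0}\Big(1+\frac{y^2}z\Big)(\ell+C+Cz)=\big(\sqrt{\ell+C}+y\sqrt C\big)^2 .$$
Solving for $C$ gives
$$C=\frac{\big(y\sqrt k-\sqrt{k+\ell(y+1)}\big)^2}{(y-1)(y+1)^2},$$
which is the second expression in (4.1). ∎

## Appendix B

The first result is a weighted form of the volume sampling identities in [7, 10], with infinite weight on the dominant space.

**Proposition B.1.** *Let $p=s-k$, and let $w_{k+1},\dots,w_m\ge0$ have at least $p+1$ positive entries. Put $W=\mathrm{diag}(w)$ and $h=e_{p+1}(w)/e_p(w)$. There are a random set $S$ of size $s$ and matrices $B\in\mathbb R^{s\times k}$, $N\in\mathbb R^{s\times p}$, depending on $S$, such that $U_1^TEB=I$, $U_1^TEN=0$, and $W^{1/2}U_2^TEN$ has rank $p$. They have the following properties.*

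*(a) $\mathbb E\|W^{1/2}U_2^TEB\|_F^2\le kh\le\dfrac{k}{p+1}\sum_jw_j$.*

*(b) The expected diagonal entries $\pi_j$ of $P_{W^{1/2}U_2^TEN}$ satisfy $\sum_j\pi_j=p$ and $0\le\pi_j\le w_j/(w_j+h)$.*

*Proof.* Consider the polynomial
$$f_S(\zeta)=\det\big(E^T(\zeta U_1U_1^T+U_2WU_2^T)E\big)=d_S\zeta^k+d_S'\zeta^{k-1}+\cdots.$$
By the Cauchy–Binet formula, its coefficients are multiaffine polynomials in $w$ with nonnegative coefficients. Summing principal minors gives $\sum_Sf_S(\zeta)=e_s(\zeta,\dots,\zeta,w)$, with $k$ copies of $\zeta$. Therefore
$$\sum_Sd_S=e_p(w),\qquad\sum_Sd_S'=k\,e_{p+1}(w).$$
Draw $S$ with probability $d_S/e_p(w)$.

If $d_S>0$, then $U_1^TE$ has rank $k$. Choose a right inverse $B$ and a basis $N$ of its kernel, and put $X=U_2^TEB$ and $Y=U_2^TEN$. The matrix $[B,N]$ is invertible, and
$$\det[B,N]^2\,f_S(\zeta)=\det\begin{bmatrix}\zeta I+X^TWX&X^TWY\\Y^TWX&Y^TWY\end{bmatrix}.$$
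Comparing leading coefficients shows that, identically in $w$,
$$d_S=\det(Y^TWY)/\det[B,N]^2 .\tag{B.1}$$
In particular, $W^{1/2}Y$ has rank $p$.

Replace $B$ by $B-N(Y^TWY)^{-1}Y^TWX$. Then $Y^TWX=0$, so $f_S(\zeta)=d_S\det(\zeta I+X^TWX)$. Hence $d_S'=d_S\|W^{1/2}X\|_F^2$. Summing over the sets with $d_S>0$ proves the first inequality in (a). The second follows from $(p+1)e_{p+1}(w)\le e_1(w)e_p(w)$.

Part (b) is trivial for $p=0$, so let $p\ge1$. By (B.1), the diagonal entry of $P_{W^{1/2}Y}$ with index $j$ equals $w_j\,\partial_{w_j}\log d_S$. Sets with $d_S=0$ also have $w_j\partial_{w_j}d_S=0$, because $0\le w_j\partial_{w_j}d_S\le d_S$. Writing $\hat e_i$ for the elementary symmetric polynomials with $w_j$ omitted, we obtain
$$\pi_j=\frac{w_j\hat e_{p-1}}{e_p(w)},\qquad1-\pi_j=\frac{\hat e_p}{e_p(w)} .$$
Newton's inequality $\hat e_{p-1}\hat e_{p+1}\le\hat e_p^{\,2}$ implies $\hat e_{p-1}e_{p+1}(w)\le\hat e_p\,e_p(w)$. Thus $h\pi_j\le w_j(1-\pi_j)$, as required. Finally, the $\pi_j$ sum to the rank $p$ of the projector. ∎

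**Proposition B.2.** *Let $\Lambda$ and $D$ be diagonal matrices, with $D$ positive definite and $(\Lambda_{ii}-\Lambda_{jj})(D_{ii}-D_{jj})\ge0$ for all $i,j$. If $Y$ has full column rank, then $\mathrm{tr}(\Lambda P_{DY})\ge\mathrm{tr}(\Lambda P_Y)$.*

*Proof.* Let $M=\log D$ and $\Pi(u)=P_{\exp(uM)Y}$ for $0\le u\le1$. Differentiation gives
$$\Pi'=(I-\Pi)M\Pi+\Pi M(I-\Pi).$$
Using $\Pi_{ii}=\sum_j\Pi_{ij}^2$, we find
$$\frac{d}{du}\mathrm{tr}(\Lambda\Pi)=\sum_{i,j}(\Lambda_{ii}-\Lambda_{jj})(M_{ii}-M_{jj})\,\Pi_{ij}^2\ge0 .\qquad∎$$
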